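\documentclass[a4paper,reqno]{amsart}
\usepackage[british]{babel}
\usepackage[T1]{fontenc}
\usepackage{mathtools,amssymb,enumitem}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{example}{Example}

\DeclareMathOperator{\pa}{pa}
\DeclareMathOperator{\an}{an}
\DeclareMathOperator{\fa}{fa}
\newcommand{\abs}[1]{\lvert#1\rvert}
\newcommand{\hx}{\hat{x}}
\newcommand{\class}{\mathcal{G}}

\begin{document}
\title{A dichotomy for listing maximal explanations in credal networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We determine on which graphs the hidden states of a credal network can be estimated efficiently from its outputs. The estimates we look for are the (Walley--Sen) maximal explanations, and an algorithm counts as efficient if it lists all of them in time polynomial in the size of the model and in their number. Local probabilities are taken to be positive. Under strong independence, and assuming $\mathrm{FPT}\neq\mathrm{W[1]}$, we prove that a recursively enumerable class of graphs of bounded in-degree admits such an algorithm if and only if, in each connected component, all but a bounded number of nodes have one parent and one child and lie on no undirected cycle. Imprecise hidden Markov models are the simplest tractable case, which answers a question of De Bock and de Cooman for positive models. Bounded treewidth does not suffice: for binary trees, second-order chains and pairs of coupled chains with four states, it is NP-hard to decide whether there is a third maximal explanation. Under epistemic irrelevance, we show that all three of these families are tractable, and we classify the tractable classes of polytrees.
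\end{abstract}
\maketitle

\section{Introduction}
One of the main uses of a probabilistic graphical model is to explain observations, by finding the most probable joint value of its hidden variables. For hidden Markov models this is done by Viterbi's algorithm \cite{viterbi}, and the same dynamic programming idea works for every network of bounded treewidth \cite{dechter}.

In a credal network \cite{cozman}, the local probabilities are only known to lie in given sets. There is then typically no single best explanation, and one would like to report all the \emph{maximal} ones: those for which no alternative is more probable in every compatible model. De Bock and de Cooman \cite{estihmm} designed the EstiHMM algorithm for this task, for imprecise hidden Markov models (iHMMs) under epistemic irrelevance; see also Ref.~\cite{deboom}. They left open whether an efficient algorithm exists under strong independence, which is the usual interpretation of a credal network and the one that corresponds to sensitivity analysis. Behind this lies a broader question: on which networks can Viterbi's method be made robust at all?

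Some neighbouring problems are understood. Ref.~\cite{setvalued} gives algorithms for likelihoods, filtering, prediction and most probable explanations in iHMMs under strong independence. De Bock, de Campos and Antonucci \cite{sensitivity} show how to check whether one explanation remains the most probable under all perturbations of a general graphical model, at essentially the cost of finding it. Mau\'a et al.\ \cite{maua} prove that bounding a posterior probability is NP-hard in trees under strong independence. In scheduling, paths that are optimal for some choice of interval-valued durations have been studied at length \cite{fortin}. To our knowledge, this literature contains neither an algorithm that lists all maximal explanations under strong independence in time polynomial in their number and the size of the model, nor a description of the graphs for which this is possible.

We provide both. After some preliminaries in Sections~\ref{sec:listing} and~\ref{sec:basics}, we explain in Section~\ref{sec:maximal} how two explanations can be compared by means of local ratios. Section~\ref{sec:dichotomy} states our main result: the complexity is governed by the number of nodes that are not links of a Markov chain.

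In Section~\ref{sec:algorithm} we construct the algorithm. It uses the maximal explanations it has already found to guess the places where a missing one first departs from them, and fills in the remainder by a Viterbi recursion with thresholds. Its complexity is discussed in Section~\ref{sec:complexity}. We show in Section~\ref{sec:hard} that every other class of graphs contains one of two obstacles, a tree with many leaves or a long cycle.

In Section~\ref{sec:epistemic} we return to epistemic irrelevance. We find that it allows efficient algorithms for trees, higher-order chains and coupled chains, all of which are intractable under strong independence.

The proofs are collected in Appendix~\ref{appendix}.

\section{Brushing up on the complexity of listing}\label{sec:listing}
A listing algorithm is \emph{output-polynomial} if, on an input $I$ of $\abs{I}$ bits with $N$ solutions, it prints all solutions and stops in time polynomial in $\abs{I}+N$.

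Our lower bounds use two standard problems. In \textsc{Multicoloured Clique}, we are given a graph $H$ whose vertices are divided into non-empty parts $P_1,\dots,P_k$, and we ask for a clique with one vertex in each part. The hypothesis $\mathrm{FPT}\neq\mathrm{W[1]}$ is equivalent to the statement that this cannot be decided in time $f(k)\abs{H}^{O(1)}$ for any computable $f$. The Exponential Time Hypothesis (ETH) also excludes time $f(k)\abs{H}^{o(k)}$; see Ref.~\cite[Chapters~13 and~14]{cygan}. In \textsc{Subset Product}, we are given positive integers $a_1,\dots,a_k$ and $B$, and we ask whether some of the $a_i$ have product $B$. This problem is NP-complete \cite[Problem~SP14]{garey}.

We also use \emph{variable elimination}. Consider non-negative functions of $n$ variables with at most $m$ values each, such that the arguments of each function form a clique in a graph of treewidth $\tau$. Then a maximiser of their product can be found with $(2nm)^{O(\tau+1)}$ arithmetic operations per function \cite{arnborg,dechter}.

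\section{Basic notions}\label{sec:basics}
\subsection{The graphical structure}
Let $G$ be a directed acyclic graph (DAG) on a set $V$ of $n$ nodes. We write $\pa(v)$ for the parents of $v$, $\an(v)$ for its proper ancestors, and $\fa(v)\coloneqq\pa(v)\cup\{v\}$ for its \emph{family}. A \emph{source} is a node without parents. A set of nodes is \emph{ancestral} if it contains the parents of all its members.

Components and cycles always refer to the underlying undirected graph. We call $G$ a \emph{polytree} if it has no cycles, and a \emph{tree} if no node has more than one parent. The \emph{moral graph} of $G$ is the undirected graph that joins any two nodes belonging to a common family.

Each node $v$ carries a hidden \emph{state variable} $X_v$ with at most $m$ values, and an \emph{output variable} $O_v$ whose only parent is $X_v$. When $G$ is a directed path, this is the structure of an iHMM.

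\subsection{The local models}
For every value $x_{\pa(v)}$ of the parents of $v$, we have a \emph{transition model} $\mathcal{Q}_v(x_{\pa(v)})$, which is a set of mass functions for $X_v$. For every state $x_v$, we have an \emph{emission model} $\mathcal{S}_v(x_v)$, which is a set of mass functions for $O_v$. Each of these sets is given as the convex hull of a finite list of rational mass functions, and it is \emph{precise} if it is a singleton. The corresponding lower and upper probabilities are denoted by $\underline{Q}_v$, $\overline{Q}_v$, $\underline{S}_v$ and $\overline{S}_v$.

\emph{We assume throughout that all listed mass functions are strictly positive.} This is more than is required in Ref.~\cite{estihmm}, where only the upper probabilities must be positive. It restricts our algorithms, and it strengthens our lower bounds.

\subsection{Two joint models}
Under \emph{strong independence}, the joint model is the convex hull of the Bayesian networks obtained by choosing one element from each local model, with no constraints between the choices.

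Under \emph{epistemic irrelevance}, it consists of all positive joint mass functions for which the distribution of each state or output variable, conditional on any value of all its non-descendants, belongs to the appropriate local model \cite[Equation~(9)]{debock}.

\section{Explaining the outputs}\label{sec:maximal}
\subsection{Maximal explanations}
An input $I$ consists of a network and an observed value $o$ of all its outputs. An \emph{explanation} is a joint value $x=(x_v)_{v\in V}$ of the state variables. Following Refs.~\cite{estihmm,walley}, we say that $y$ \emph{dominates} $x$ if $p(y\vert o)>p(x\vert o)$ for every $p$ in the joint model. Equivalently, $r(y,x)>1$, where
\begin{equation*}
r(y,x)\coloneqq\min_p\frac{p(y,o)}{p(x,o)}.
\end{equation*}
An explanation is \emph{maximal} if none dominates it. \emph{We want to list all maximal explanations}, and we denote their number by $N$.

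\subsection{Local ratios}
The \emph{context} of a state or output variable is its set of parents under strong independence, and its set of proper ancestors under epistemic irrelevance. Let $r_v(y,x)\coloneqq r^Q_v(y,x)\,r^S_v(y,x)$, where
\begin{align*}
r^Q_v(y,x)&\coloneqq
\begin{cases}
\min\{q(y_v)/q(x_v)\colon q\in\mathcal{Q}_v(x_{\pa(v)})\}&\text{if $y=x$ on the context of $X_v$}\\
\underline{Q}_v(y_v\vert y_{\pa(v)})/\overline{Q}_v(x_v\vert x_{\pa(v)})&\text{otherwise,}
\end{cases}\\
r^S_v(y,x)&\coloneqq
\begin{cases}
1&\text{if $y=x$ on the context of $O_v$}\\
\underline{S}_v(o_v\vert y_v)/\overline{S}_v(o_v\vert x_v)&\text{otherwise.}
\end{cases}
\end{align*}
The minimum is attained at one of the listed mass functions, so these numbers are easy to compute. We also let
\begin{equation*}
\alpha_v(x)\coloneqq\overline{Q}_v(x_v\vert x_{\pa(v)})\overline{S}_v(o_v\vert x_v)
\quad\text{and}\quad
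\beta_v(x)\coloneqq\underline{Q}_v(x_v\vert x_{\pa(v)})\underline{S}_v(o_v\vert x_v).
\end{equation*}

\begin{proposition}\label{prop:ratio}
For both joint models, $r(y,x)=\prod_{v\in V}r_v(y,x)$. Moreover:
\begin{enumerate}[label=\upshape R\arabic*.,ref=\upshape R\arabic*,leftmargin=*]
\item\label{R1} $r_v(y,x)$ depends only on the values of $y$ and $x$ at $v$ and on the context of $X_v$, and it equals $1$ if they agree there.
\item\label{R2} $\beta_v(y)/\alpha_v(x)\leq r_v(y,x)\leq\alpha_v(y)/\alpha_v(x)$.
\item\label{R3} $r_v(y,x)=\beta_v(y)/\alpha_v(x)$ holds under strong independence if $y_v\neq x_v$ and $y_{\pa(v)}\neq x_{\pa(v)}$, and under epistemic irrelevance if $y_{\an(v)}\neq x_{\an(v)}$.
\end{enumerate}
\end{proposition}

Under strong independence, this kind of factorisation is a familiar tool \cite{sensitivity,zaffalon}. Under epistemic irrelevance, it extends to arbitrary DAGs the dominance criterion that Ref.~\cite{estihmm} derives for chains.

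Every explanation that is maximal under strong independence is also maximal under epistemic irrelevance. But even for chains, filtering the second set is not an efficient way of finding the first.

\begin{example}
Take a binary chain of even length $n$ with precise uniform transition models. Let each observed output have a probability in $[1/4,1/2]$ in state $0$, and probability $1/8$ in state $1$. Under strong independence, $00\dots0$ dominates all other explanations. Under epistemic irrelevance, if $y$ first differs from $x$ at time $k$, then $r(y,x)\leq2^d$, where $d$ is the number of ones minus the number of zeroes among $x_k,\dots,x_n$. So all $2^{n/2}$ sequences whose second half is zero are maximal.\hfill$\blacklozenge$
\end{example}

\subsection{Best replies}
We call any maximiser of $r(\cdot,x)$ a \emph{best reply} to $x$.

\begin{proposition}\label{prop:reply}
The following statements hold for both joint models.
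\begin{enumerate}[label=\upshape(\roman*),leftmargin=*]
\item If $y$ is a best reply to $x$, then $y$ is maximal, and $x$ is maximal if and only if $r(y,x)\leq1$.
\item If the moral graph has treewidth $\tau$, a best reply can be found in time $\abs{I}^{O(\tau+1)}$.
\item An explanation is maximal if and only if its restriction to each component of $G$ is maximal for the network on that component.
\end{enumerate}
\end{proposition}

So for bounded treewidth, it is easy to find one maximal explanation and to recognise any other. The difficulty lies in finding the others. By the last statement, our algorithms only need to deal with connected graphs.

\section{The dichotomy}\label{sec:dichotomy}
We call a node a \emph{link} if it has exactly one parent and exactly one child, and lies on no cycle. We define $\kappa(G)$ as the largest number of non-links in any one component of $G$.

\begin{example}\label{ex:kappa}
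An iHMM of any length has $\kappa\leq2$. A tree with $d$ childless nodes has $\kappa\leq2d$. More generally, we can take any DAG on $k$ nodes and replace the arcs that lie on no cycle by arbitrarily long directed paths, and still have $\kappa\leq k$.

A \emph{second-order chain}, with arcs $i\to i+1$ and $i\to i+2$, has $\kappa=n$. So does a pair of \emph{coupled chains}, with arcs $a_i\to a_{i+1}$, $b_i\to b_{i+1}$ and $a_i\to b_i$.\hfill$\blacklozenge$
\end{example}

\begin{theorem}[Dichotomy]\label{thm:main}
Under strong independence, the following statements hold.
\begin{enumerate}[label=\upshape(\roman*),leftmargin=*]
\item\label{main:easy} The maximal explanations of any network on $G$ can be listed in time $(\abs{I}+N)^{O(\kappa(G))}$.
\item\label{main:hard} Let $\class$ be a recursively enumerable class of DAGs of bounded in-degree on which $\kappa$ is unbounded. Unless $\mathrm{FPT}=\mathrm{W[1]}$, there is no output-polynomial algorithm for the networks on graphs in $\class$, even if all transition models are precise and all outputs binary.
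\item\label{main:eth} Unless ETH fails, no algorithm runs on all trees in time $f(\kappa)(\abs{I}+N)^{h(\kappa)}$, with $f$ and $h$ computable and $h(\kappa)=o(\kappa)$.
\end{enumerate}
\end{theorem}

The form of this statement is modelled on Grohe's classification of constraint satisfaction problems \cite{grohe}, in which the deciding parameter is based on treewidth. The bound on the in-degree cannot simply be omitted: if all other nodes are parents of a single node, then $\kappa=n$, but the input is as large as the set of all explanations.

\section{An algorithm for listing maximal explanations}\label{sec:algorithm}
In this section, we assume strong independence and let $G$ be connected.

\subsection{Core and strands}
The \emph{core} consists of the non-links and their parents. A \emph{strand} is a maximal directed path of links, preceded by the parent of its first link. Both ends of a strand belong to the core, and its inner nodes do not.

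Every maximal path of links connects two non-links. Since links lie on no cycle, these connections form a forest on the non-links. Hence there are at most $\kappa-1$ strands, and at most $2\kappa-1$ core nodes.

We identify each link $e$ with the arc that enters it, so $r_e$, $\alpha_e$ and $\beta_e$ depend only on the states at the two ends of that arc. Choose a core node as the root. Deleting the arc $e$ splits $G$ into two parts, and we let $B_e$ be the part without the root. We denote the end of $e$ in $B_e$ by $e^-$ and the other end by $e^+$, regardless of the direction of the arc. Let
\begin{equation*}
\Phi_e\coloneqq\{v\in V\colon\fa(v)\subseteq B_e\}.
\end{equation*}
Every family other than that of $e$ is contained in $B_e$ or disjoint from it. Also, $B_f\subsetneq B_e$ for every link $f\in\Phi_e$, because $e^-$ and the nodes outside $B_e$ can reach the root without using $f$. We write $x\oplus_e y$ for the explanation that equals $x$ on $B_e$ and $y$ elsewhere.

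We number the nodes of a strand as $w_0,\dots,w_j$ and its links as $e_1,\dots,e_j$, in such a way that $e_i^-=w_{i-1}$ and $e_i^+=w_i$. Then $B_{e_i}=B_{e_1}\cup\{w_1,\dots,w_{i-1}\}$.

\subsection{Guesses}
Suppose we already have a non-empty list $L$ of maximal explanations. A \emph{guess} from $L$ consists of a set $F$ of \emph{open} links and a partial explanation $g$, obtained as follows. We assign arbitrary states to the core. Then, separately for each strand, we
\begin{enumerate}[label=(\alph*),leftmargin=*]
\item choose $h\in\{0,\dots,j\}$ and declare $e_{h+1},\dots,e_j$ open;
\item copy the states of $w_1,\dots,w_{h-1}$ from a single member of $L$;
\item give $w_h$ an arbitrary state, unless it belongs to the core.
\end{enumerate}
The nodes $w_{h+1},\dots,w_{j-1}$ receive no state, and we call them \emph{loose}. Both arcs at a loose node are open. For $v\notin F$, the ratio $r_v(y,x)$ is therefore the same for all $x$ that extend $g$, and we denote it by $r_v(y,g)$.

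\subsection{Thresholds}
Fix a guess. For an open link $e$, states $a$ and $z$ of $e^-$, and a state $b$ of $e^+$, we define
\begin{align}
D_e(z)&\coloneqq\max_{y\colon y_{e^-}=z}\ \prod_{v\in\Phi_e\setminus F}r_v(y,g)\prod_{v\in\Phi_e\cap F}\beta_v(y),\label{eq:D}\\
\theta_e(a,b)&\coloneqq\max_z D_e(z)\,r_e(zb,ab).\label{eq:theta}
\end{align}
Here $zb$ and $ab$ stand for pairs of states at $(e^-,e^+)$. These positive numbers depend only on the guess. We also let
\begin{equation*}
U_e(x)\coloneqq\prod_{v\in\Phi_e\cap F}\alpha_v(x)
\quad\text{and}\quad
U(x)\coloneqq\prod_{v\in F}\alpha_v(x).
\end{equation*}
We call an explanation $x$ \emph{safe} if it extends $g$ and
\begin{equation}\label{eq:safe}
U_e(x)\geq\theta_e(x_{e^-},x_{e^+})\text{ for all $e\in F$.}
\end{equation}

\begin{proposition}\label{prop:safe}
Every maximal explanation that extends $g$ is safe.
\end{proposition}

\subsection{Completing a guess}
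The advantage of safety over maximality is that, for given states at the ends of $e$, a larger value of $U_e$ is always better. This makes dynamic programming possible.

We treat the strands in order of increasing $\abs{B_{e_1}}$. When we arrive at a strand, all states in $B_{e_1}$ have been chosen, so $U_{e_1}$ has a known value $c$. Let $\mu_h(a)$ be $1$ for $a=g_{w_h}$ and $0$ otherwise, and compute
\begin{equation}\label{eq:viterbi}
\mu_i(b)\coloneqq\max\bigl\{\mu_{i-1}(a)\,\alpha_{e_i}(ab)\colon c\,\mu_{i-1}(a)\geq\theta_{e_i}(a,b)\bigr\}
\end{equation}
for $i=h+1,\dots,j$, where the maximum runs over $a$ and $\max\emptyset\coloneqq0$. If $\mu_j(g_{w_j})=0$, we discard the guess. Otherwise we trace the maximisers back from $g_{w_j}$ to obtain states for the loose nodes of this strand. If this succeeds for all strands, we call the resulting explanation $\hx$ the \emph{completion} of the guess.

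\begin{proposition}\label{prop:completion}
If some explanation $x$ is safe, then the completion $\hx$ exists, is safe, and satisfies $U(\hx)\geq U(x)$.
\end{proposition}

\subsection{The complete method}
We start with a list $L$ that contains a best reply to an arbitrary explanation. As long as there is a guess from $L$ that has not been processed, we process it:
\begin{enumerate}[label=\arabic*.,leftmargin=*]
\item compute its completion $\hx$, and skip the next two steps if there is none;
\item compute a best reply $y$ to $\hx$;
\item test $\hx$, and $\hx\oplus_e y$ for each $e\in F$, for maximality, and add those that pass to $L$ if they are not yet in it.
\end{enumerate}

\begin{theorem}\label{thm:correct}
When this procedure stops, $L$ is the set of all maximal explanations.
\end{theorem}

The guess that corresponds to a missing explanation need not produce that particular explanation. What we prove is that it always produces a new one.

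\section{The complexity of the algorithm}\label{sec:complexity}
If there are $s\leq\kappa-1$ strands, then at most $m^{2\kappa}(nmN)^s$ guesses occur during the entire run. Whenever $L$ grows, we only need to generate the guesses that use its new member.

Deleting the core from the moral graph leaves disjoint paths, so its treewidth is at most $2\kappa$. The maxima in Equation~\eqref{eq:D}, the best reply and the tests therefore take time $\abs{I}^{O(\kappa)}$ per guess. The recursion~\eqref{eq:viterbi} takes polynomial time, and so does membership in $L$ if we store it as a prefix tree. All numbers involved are products and quotients of $O(n)$ input numbers, so we can use exact arithmetic.

The total time is thus $N^s\abs{I}^{O(\kappa)}$. Together with Proposition~\ref{prop:reply}(iii), this proves Theorem~\ref{thm:main}\ref{main:easy}. For an iHMM we have $s\leq1$, so the time is polynomial in the size of the model and linear in the number of maximal state sequences.

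\section{Why all other graphs are hard}\label{sec:hard}
To exclude an output-polynomial algorithm, it is not enough to build a network with a maximal explanation that is hard to find. The network must also have few other maximal explanations, so that the algorithm is forced to stop quickly when the hard one does not exist. This way of reasoning goes back to Ref.~\cite{lawler}. We construct such networks on the two structures in the following result, which is in the spirit of Kleitman and West's work on spanning trees with many leaves \cite{kleitman}.

\begin{proposition}\label{prop:structure}
If $k\geq3$ and $\kappa(G)\geq3k^4$, then the moral graph of $G$ has a subgraph that is an undirected tree with exactly $k$ leaves, or a cycle of length at least $k$.
\end{proposition}

On both structures, one explanation can agree with another in two prescribed places while having all its other states forced. It can then dominate all the explanations that contain a given pair of states, and a short list of such explanations can eliminate everything except the cliques of a graph.

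For the most common extensions of hidden Markov models, hardness already appears with four states and under a weaker hypothesis.

\begin{theorem}\label{thm:three}
Assume strong independence, precise transition models and at most four states per node. Then deciding whether $N\geq3$ is NP-complete for each of the following families: trees with at most two children per node, second-order chains, and pairs of coupled chains. None of them admits an output-polynomial algorithm unless $\mathrm{P}=\mathrm{NP}$.
\end{theorem}

This should be compared with the efficient robustness test of Ref.~\cite{sensitivity}, which amounts to deciding whether $N=1$. Our proof uses a three-valued switch and binary leaves with imprecise emissions, an arrangement that Ref.~\cite{maua} uses to prove hardness of posterior bounds.

\section{What changes under epistemic irrelevance}\label{sec:epistemic}
Under epistemic irrelevance, \ref{R3} tells us that once two explanations differ at a node, it no longer matters whether they agree at its descendants. As a result, branching ceases to be an obstacle.

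Let the \emph{trunk} $S$ of $G$ be the set of all proper ancestors of nodes with at least two parents. An \emph{antichain} is a set of nodes none of which is an ancestor of another. We let $\omega(G)$ be the largest size of an antichain that lies in $S$ and in a single component.

\begin{theorem}\label{thm:epistemic}
Under epistemic irrelevance, the maximal explanations can be listed in time $N^{\max\{1,\omega\}}\abs{I}^{O(\omega+\tau+1)}$, where $\omega=\omega(G)$ and $\tau$ is the treewidth of the moral graph.
\end{theorem}

Trees have $\omega=0$, chains of any fixed order have $\omega\leq1$, and pairs of coupled chains have $\omega\leq2$. All of them have bounded treewidth. So every family in Theorem~\ref{thm:three} becomes tractable, for any number of states. For polytrees, we obtain a second complete classification.

\begin{theorem}\label{thm:polytrees}
Assume $\mathrm{FPT}\neq\mathrm{W[1]}$, and let $\class$ be a recursively enumerable class of polytrees of bounded in-degree. Under epistemic irrelevance, the networks on graphs in $\class$ admit an output-polynomial algorithm if and only if the number of sources per component is bounded on $\class$.
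\end{theorem}

\section{Conclusions}
Under strong independence, maximal explanations can be listed efficiently on networks whose components consist of a bounded core joined by Markov chains. Under the hypotheses of Theorem~\ref{thm:main}, these are the only such networks, and the exponent of our algorithm has the right order. The choice of epistemic irrelevance in Ref.~\cite{estihmm} is therefore not needed for the tractability of positive first-order chains, but it is needed as soon as we pass to trees, second-order chains or coupled chains.

Three questions remain. Our algorithms rely on positive lower probabilities, and we do not know whether the same classifications hold without them. Theorem~\ref{thm:main}\ref{main:hard} lets the number of states grow with the input, and we have not settled the case of long cycles with a fixed number of states. Finally, the classification under epistemic irrelevance is still open beyond polytrees.

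\appendix
\section{Proofs of the results}\label{appendix}

\begin{proof}[Proof of Proposition~\ref{prop:ratio}]
For each state or output variable and each value of its context, choose a mass function from the appropriate local model. We call the product of these choices a \emph{product model}. The choices for different variables and different context values are unconstrained, so the minimum of $p(y,o)/p(x,o)$ over all product models is $\prod_vr_v(y,x)$. Taking convex combinations does not lower this minimum, which proves the formula under strong independence.

Now assume epistemic irrelevance. The non-descendants of a variable form an ancestral set, which remains ancestral when the variable is added. Summing out all other variables therefore shows that every product model belongs to the joint model. Hence $r(y,x)\leq\prod_vr_v(y,x)$.

For the converse, let $p$ belong to the joint model. By convexity, the distribution of a variable conditional on \emph{some} of its non-descendants, including its parents, also lies in its local model. Let $A$ be the set of state and output variables on whose proper ancestors $(y,o)$ and $(x,o)$ agree, and let $K$ contain the members of $A$ at which they differ. Then $A$ is ancestral, and no member of $K$ has a proper descendant in $A$.

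Change $(x,o)$ into $(y,o)$ on $A$, one member $X_v$ of $K$ at a time. Conditioning on the rest of $A$, we see that each step multiplies the marginal probability on $A$ by at least $r^Q_v(y,x)$. The variables in $A\setminus K$ have local ratio $1$. Next, add the variables outside $A$ in topological order, using the chain rule. Each contributes to $p(y,o)/p(x,o)$ a factor that is at least its lower probability in $(y,o)$ divided by its upper probability in $(x,o)$, and this is its local ratio. Hence $p(y,o)/p(x,o)\geq\prod_vr_v(y,x)$.

Properties~\ref{R1} and~\ref{R3}, and the first inequality in~\ref{R2}, are immediate from the definitions. For the second inequality, evaluate the minimum in $r^Q_v$ at a $q$ that maximises $q(x_v)$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:reply}]
The definition of $r$ gives $r(z,x)\geq r(z,y)r(y,x)$. If $z$ dominated a best reply $y$ to $x$, we would get $r(z,x)>r(y,x)$, a contradiction. The rest of (i) is clear.

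Under strong independence, $r(\cdot,x)$ is a product of functions of families, so (ii) follows by variable elimination. Under epistemic irrelevance, we attach to $y_v$ a bit that records whether $y$ differs from $x$ on $\an(v)\cup\{v\}$. Both this bit and $r_v(y,x)$ are determined by $y_{\fa(v)}$ and the bits of the parents of $v$. Giving inconsistent bits the value zero, we again obtain a product of functions of families, now with at most $2m$ values per node.

For (iii), observe that $r(y,x)$ is the product of the ratios of the components. Each of these can be made equal to $1$ by letting $y=x$ on that component.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:safe}]
Let $x$ be maximal and extend $g$. Fix $e\in F$, let $a\coloneqq x_{e^-}$ and $b\coloneqq x_{e^+}$, and for any state $z$ of $e^-$, let $y$ attain the maximum in Equation~\eqref{eq:D}. By~\ref{R1} and~\ref{R2},
\begin{equation*}
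1\geq r(y\oplus_ex,x)=r_e(zb,ab)\prod_{v\in\Phi_e}r_v(y,x)\geq r_e(zb,ab)\frac{D_e(z)}{U_e(x)}.
\end{equation*}
Maximising over $z$ yields Equation~\eqref{eq:safe}.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:completion}]
We show, by induction on the order in which the strands are treated, that the recursion succeeds on each strand, and that the product of the $\alpha_e$ over its open links is at least as large for $\hx$ as for $x$.

Consider a strand. Any other strand that meets $B_{e_1}$ is contained in it, and has therefore been treated already. So $c\geq U_{e_1}(x)$ by the induction hypothesis. We claim that
\begin{equation}\label{eq:claim}
\mu_i(x_{w_i})\geq\prod_{h<i'\leq i}\alpha_{e_{i'}}(x)\text{ for $h\leq i\leq j$.}
\end{equation}
This is true for $i=h$. If it is true for $i-1$, then
\begin{equation*}
c\,\mu_{i-1}(x_{w_{i-1}})\geq U_{e_1}(x)\prod_{h<i'<i}\alpha_{e_{i'}}(x)=U_{e_i}(x)\geq\theta_{e_i}(x_{w_{i-1}},x_{w_i}).
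\end{equation*}
The state $x_{w_{i-1}}$ is thus admitted in the maximum that defines $\mu_i(x_{w_i})$, and the claim follows for $i$.

Since $x_{w_j}=g_{w_j}$, Equation~\eqref{eq:claim} for $i=j$ completes the induction step. Finally, along the sequence that is traced back we have $c\,\mu_{i-1}(\hx_{w_{i-1}})=U_{e_i}(\hx)$, so the constraint in Equation~\eqref{eq:viterbi} says that $\hx$ satisfies Equation~\eqref{eq:safe}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:correct}]
Only maximal explanations enter $L$. Suppose that all guesses from $L$ have been processed, and that some maximal $x$ is not in $L$.

\emph{Choosing the guess.} Call a link $e$ \emph{old} if some member of $L$ agrees with $x$ on $B_e$. On each strand the sets $B_{e_i}$ increase, so the old links are $e_1,\dots,e_h$ for some $h$. If $h\geq1$, the nodes $w_1,\dots,w_{h-1}$ lie in $B_{e_h}$, so their states in $x$ can be copied from one member of $L$. Hence there is a guess $(F,g)$ from $L$ such that $x$ extends $g$ and $F$ is the set of links that are not old. By Propositions~\ref{prop:safe} and~\ref{prop:completion}, this guess has a safe completion $\hx$ with $U(\hx)\geq U(x)$.

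\emph{The candidates are new.} Fix $e\in F$, and choose $f\in F$ with $B_f\subseteq B_e$ and $B_f$ as small as possible. Then $B_f$ contains no loose node. Indeed, such a node has two open arcs, and one of them would differ from $f$ and hence belong to $\Phi_f$, contradicting the choice of $f$. So $\hx=x$ on $B_f$. Since $f$ is not old, no member of $L$ agrees with $\hx$ on $B_e$.

It follows that $\hx\oplus_ey\notin L$ for all $e\in F$ and all $y$. Also $\hx\notin L$: we have just shown this if $F\neq\emptyset$, and otherwise $\hx=x$.

\emph{One of the candidates is maximal.} Let $y$ be the best reply to $\hx$ that the algorithm computed. Call an open link \emph{touched} if $y$ agrees with $\hx$ at one or both of its ends. By~\ref{R3}, every untouched open link $v$ has $r_v(y,\hx)=\beta_v(y)/\alpha_v(\hx)$.

If no open link is touched, then $U(\hx)\geq U(x)$ and~\ref{R2} give
\begin{equation*}
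r(y,\hx)=\frac{1}{U(\hx)}\prod_{v\notin F}r_v(y,g)\prod_{v\in F}\beta_v(y)\leq r(y,x)\leq1.
\end{equation*}
So $\hx$ is maximal, by Proposition~\ref{prop:reply}(i).

Otherwise, choose a touched link $e$ with $B_e$ as small as possible. Let $a\coloneqq\hx_{e^-}$, $b\coloneqq\hx_{e^+}$ and $z\coloneqq y_{e^-}$. No open link in $\Phi_e$ is touched, so
\begin{equation*}
\Lambda\coloneqq\prod_{v\in\Phi_e}r_v(y,\hx)\leq\frac{D_e(z)}{U_e(\hx)}.
\end{equation*}
Since $\hx$ is safe, Equation~\eqref{eq:theta} now implies that $r_e(zb,ab)\Lambda\leq1$.

Replacing $y$ by $\hx\oplus_ey$ only affects the factors of $r(y,\hx)$ indexed by $\Phi_e\cup\{e\}$. There are two cases. If $y_{e^+}=b$, the product of these factors changes from $r_e(zb,ab)\Lambda\leq1$ to $1$. If $z=a$, the factor of $e$ is unchanged, and $\Lambda$ is replaced by $1$; here $\Lambda\leq1$ because $r_e(ab,ab)=1$. In both cases $r(\hx\oplus_ey,\hx)\geq r(y,\hx)$. So $\hx\oplus_ey$ is also a best reply to $\hx$, and it is maximal by Proposition~\ref{prop:reply}(i).

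Processing the guess has therefore added an explanation that is not in the final list $L$, a contradiction.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:structure}]
We may assume that $G$ is connected. Suppose that its moral graph $M$ contains neither structure. By pruning, $M$ then contains no tree with more than $k$ leaves either. In particular, all degrees in $M$ are less than $k$, and fewer than $k$ nodes have degree one.

A breadth-first spanning tree has fewer than $k$ leaves, so fewer than $k$ shortest paths cover all nodes. Let $P$ be one of them. Fewer than $k$ nodes outside $P$ are adjacent to $P$, since all of these can be attached to $P$ as leaves. Because $P$ is a shortest path, each of them has at most three neighbours on $P$, and every node on $P$ of degree at least three has a neighbour outside $P$. Hence $M$ has fewer than $3k^2$ nodes of degree at least three.

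Call a component of the subgraph induced by the nodes of degree two a \emph{thread}. If $M$ is a cycle, it has fewer than $k$ nodes. Otherwise, each thread is a path that is joined by two edges to the remaining nodes. These have total degree less than $3k^3+k$, so there are fewer than $2k^3$ threads.

A thread that meets a cycle is contained in it, and so has fewer than $k$ nodes. In any other thread, no node lies on a triangle. Both edges at such a node are therefore arcs of $G$, and the node does not have two parents, so it is a link or a source. Two sources on this thread would have a node with two parents between them. So every thread contains fewer than $k$ non-links.

We conclude that $\kappa(G)<k+3k^2+2k^4\leq3k^4$, a contradiction.
\end{proof}

For the lower bounds, it is convenient to work with unnormalised weights. A \emph{template} on $G$ specifies
\begin{enumerate}[label=(\alph*),leftmargin=*]
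\item a non-empty finite set $Y_v$ of states for each node $v$;
\item a set of allowed pairs of states for each edge of the moral graph;
\item a closed interval of \emph{weights}, with positive rational ends, for each state of each node;
\item a non-empty finite list $\Pi_v$ of positive rational functions on $Y_v$ for each source $v$.
\end{enumerate}
Unless stated otherwise, a node has a single state, all pairs are allowed, a weight equals $1$, and $\Pi_v$ contains only the constant $1$.

An assignment of states is \emph{valid} if all its pairs are allowed. A \emph{scenario} chooses a weight from every interval and a function from every list. The \emph{score} of an assignment is the product of its weights and function values in that scenario. We let $\rho(y,x)$ be the minimum, over all scenarios, of the score of $y$ divided by that of $x$.

\begin{lemma}\label{lem:template}
Consider a template with at least one valid assignment. For bounded in-degree, we can construct in polynomial time an input on $G$, with state sets $Y_v\cup\{\bot\}$ and binary outputs, whose maximal explanations under strong independence are exactly the valid $x$ such that $\rho(y,x)\leq1$ for all valid $y$. If all lists are singletons, its transition models are precise. If all intervals are singletons, the same explanations are maximal under epistemic irrelevance.
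\end{lemma}

\begin{proof}
Multiplying all weights and functions by a common constant does not affect $\rho$, so we may assume that their values lie in $[\gamma,1/2]$ for some rational $\gamma>0$. Let $\delta\coloneqq1/(2\max_v\abs{Y_v})$ and $\eta\coloneqq\delta^n\gamma^{2n}/2$.

For a source $v$, we list one mass function for each $\pi\in\Pi_v$, giving $a\in Y_v$ probability $\delta\pi(a)$. For any other node, $a\in Y_v$ gets probability $\delta$ if no parent is in state $\bot$ and all pairs within the family are allowed, and probability $\delta\eta$ otherwise. In both cases $\bot$ gets the remaining mass, which is at least $1/2$. The probability of the observed output ranges over the weight interval of $a$ in state $a\in Y_v$, and equals $\eta$ in state $\bot$.

For every choice of listed mass functions, a valid $x$ has $p(x,o)$ equal to $\delta^n$ times its score, which is at least $2\eta$. Any other explanation has $p(x,o)\leq\eta$. So the valid explanations dominate all the others, and $r=\rho$ on pairs of valid explanations.

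If all intervals are singletons, then only the transition models of sources are imprecise. The local ratios $r_v$ are then the same for both joint models, and Proposition~\ref{prop:ratio} gives the last statement.
\end{proof}

Consider an instance $H$ of \textsc{Multicoloured Clique} with $k\geq3$. A \emph{selection} $t$ picks a vertex $t_i$ from each part $P_i$. A \emph{conflict} is a set of two non-adjacent vertices from different parts, and $J$ is the set of all conflicts. A selection is a clique if and only if it contains no conflict.

\begin{lemma}\label{lem:gadgets}
Suppose that one of the following holds:
\begin{enumerate}[label=\upshape(\roman*),leftmargin=*]
\item the moral graph of $G$ contains a tree with $k$ leaves;
\item the moral graph of $G$ contains a cycle of length $\ell\geq k$;
\item some component of $G$ has at least $k$ sources.
\end{enumerate}
Given this structure, we can construct in polynomial time a template with distinct valid assignments $x^t$ and $y^c$, indexed by the selections $t$ and the conflicts $c$, that has the following property. In the network of Lemma~\ref{lem:template}, $x^t$ is maximal if and only if $t$ is a clique, and every other maximal explanation is one of the $y^c$. In cases {\upshape(i)} and {\upshape(ii)} all lists are singletons, and in case {\upshape(iii)} all intervals are.
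\end{lemma}

\begin{proof}
\emph{Case (i).} The inner nodes of the tree have states $J\cup\{*\}$, and inner nodes that are adjacent in the tree must have equal states. At one chosen inner node, the states in $J$ have weight $2^k/3$. The $i$-th leaf has states $P_i\cup\{\circ\}$, each with weight interval $[1,2]$. If its neighbour in the tree is in state $*$, the leaf may take any state in $P_i$. If that neighbour is in state $c\in J$, the leaf must take the vertex of $c$ in $P_i$ if there is one, and $\circ$ otherwise.

The valid assignments are the $x^t$, with inner state $*$ and leaf states $t$, and the $y^c$, with inner state $c$. A leaf contributes a factor $1$ to $\rho$ if the two assignments agree there, and $1/2$ if they do not. Hence
\begin{equation}\label{eq:gadget}
\rho(x^{t'},x^t)\leq1
\quad\text{and}\quad
\rho(y^c,x^t)=\frac{2^k}{3}\,2^{\abs{c\cap t}-k}=\frac{2^{\abs{c\cap t}}}{3}.
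\end{equation}
The last number exceeds $1$ if and only if $c\subseteq t$, as required.

\emph{Case (ii).} Let the cycle be $v_1,\dots,v_\ell$. The \emph{public} states of $v_i$ are the vertices in $P_i$ if $i\leq k$, and a single state $*$ otherwise. They have weight interval $[2^{-\ell},1]$. In addition, each conflict $c$ is a \emph{private} state, of weight $2$, at every node of the cycle except the two whose parts meet $c$. At consecutive nodes we allow two public states, two equal private states, or a private state $c$ together with a public state that is an element of $c$.

The assignments with only public states are the $x^t$. We let $y^c$ take the two vertices of $c$ at their nodes, and the state $c$ at the other $\ell-2$ nodes.

Suppose a valid assignment uses a private state $c$. Walking away from it in either direction, we see the state $c$ until we reach an element of $c$. The two walks end at the two different nodes where $c$ is unavailable. So the assignment contains both vertices of $c$.

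Now let $x$ be any valid assignment that contains both vertices of a conflict $c$, and let $d$ be its number of private states. If $d=\ell-2$, then by the previous observation all of these equal $c$, so $x=y^c$. If $d<\ell-2$, then $\rho(y^c,x)\geq2^{\ell-2-d}>1$, because the weights of the two shared vertices cancel and the other public weights are at most $1$. So only the $y^c$, and the $x^t$ with $t$ a clique, can be maximal.

Finally, let $t$ be a clique. Consider the scenario that gives weight $1$ to the states of $x^t$ and $2^{-\ell}$ to all other public states. Every valid $y\neq x^t$ has a public state that $x^t$ does not have: either $y$ is another selection, or it contains both vertices of a conflict. Its score is therefore at most $2^{\ell-1}2^{-\ell}<1$, whereas $x^t$ has score $1$. So $x^t$ is maximal.

\emph{Case (iii).} Let $s_1,\dots,s_k$ be sources in one component. We give $s_i$ the states $J\cup P_i$, and all other nodes of this component the states $J\cup\{*\}$. Adjacent nodes must either have the same state in $J$, or both have states outside $J$. The valid assignments are then the $x^t$, with state $t_i$ at $s_i$, and the $y^c$, with state $c$ throughout the component.

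At $s_1$, the states in $J$ have weight $2^k/3$. The list $\Pi_{s_i}$ contains one function $\pi_a$ for each $a\in P_i$. It equals $2$ at $a$ and at the conflicts that contain $a$, and $1$ elsewhere. A conflict has at most one vertex in $P_i$, so $\min_a\pi_a(c)/\pi_a(t_i)$ is $1$ if $t_i\in c$, and $1/2$ otherwise. Also $\min_a\pi_a(t'_i)/\pi_a(t_i)\leq1$. Hence Equation~\eqref{eq:gadget} holds again.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Statement~\ref{main:easy} was derived from Theorem~\ref{thm:correct} in Section~\ref{sec:complexity}.

For~\ref{main:hard}, suppose that some algorithm stops within $(\abs{I}+N)^d$ steps on the networks in question. Given $H$ with $k\geq3$ parts, we enumerate $\class$ until we find a graph $G$ with $\kappa(G)\geq3k^4$, and we locate one of the structures of Proposition~\ref{prop:structure} by exhaustive search. The time this takes is a computable function of $k$. Since the in-degree is bounded, Lemmas~\ref{lem:template} and~\ref{lem:gadgets} then produce an input $I$, with precise transition models and binary outputs, in time $f(k)\abs{H}^{O(1)}$ for a computable $f$.

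We run the algorithm on $I$ for $(\abs{I}+\abs{J})^d$ steps. If no selection is a clique, then $N\leq\abs{J}$, so it stops in time without printing any $x^t$. If some selection is a clique, it either prints some $x^t$ or fails to stop in time. This decides \textsc{Multicoloured Clique} in time $f(k)^{O(1)}\abs{H}^{O(1)}$, so $\mathrm{FPT}=\mathrm{W[1]}$.

For~\ref{main:eth}, let $G$ consist of a source with $k$ children. Then $\kappa(G)=k+1$, and case (i) of Lemma~\ref{lem:gadgets} gives $\abs{I}\leq\abs{H}^{O(1)}$. The same argument decides \textsc{Multicoloured Clique} in time $f(k+1)^{O(1)}\abs{H}^{O(h(k+1)+1)}$, which contradicts ETH.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:three}]
The moral graphs of all three families have bounded treewidth, so the problem is in NP by Proposition~\ref{prop:reply}.

For every $k\geq3$, each family has a member on $2k$ nodes that contains a path of $k$ inner nodes with one leaf attached to each. For trees, we take this graph itself. For second-order chains the inner nodes are the odd ones, and for coupled chains they form the first chain.

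Consider an instance of \textsc{Subset Product}, and let $A\coloneqq\prod_ia_i$. We may assume that $k\geq3$ and $B\leq A$. The inner nodes have states $*$, $0$ and $1$, which must be equal along the path. At one of these nodes, the three states have weights $1$, $B$ and $A/B$, respectively. The $i$-th leaf has states $0$ and $1$, both with weight interval $[1,a_i]$. It is free if its inner node is in state $*$, and must copy that node otherwise.

The valid assignments are the $x^t$, with inner state $*$ and leaf states $t\in\{0,1\}^k$, and the two constant assignments $y^0$ and $y^1$. The latter are both maximal, because
\begin{equation*}
\rho(y^1,y^0)=\frac{1}{B^2},\quad
\rho(y^0,y^1)=\frac{B^2}{A^2},\quad
\rho(x^t,y^0)\leq\frac{1}{B}
\quad\text{and}\quad
\rho(x^t,y^1)\leq\frac{B}{A}.
\end{equation*}
With $a(t)\coloneqq\prod_{i\colon t_i=1}a_i$, we also find that $\rho(x^{t'},x^t)\leq1$, $\rho(y^0,x^t)=B/a(t)$ and $\rho(y^1,x^t)=a(t)/B$. So $x^t$ is maximal if and only if $a(t)=B$.

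The network of Lemma~\ref{lem:template} has at most four states per node. It has $N\geq3$ if the instance has a solution, and $N=2$ otherwise. An output-polynomial algorithm, cut off at its time bound for $N=2$, would distinguish these cases in polynomial time.
\end{proof}

For the last two proofs, we assume epistemic irrelevance. If $A$ is ancestral, we call $\hx$ an \emph{upper completion} of $x_A$ if it maximises $\prod_{v\notin A}\alpha_v$ among the explanations that extend $x_A$. One can be found by variable elimination.

\begin{lemma}\label{lem:upper}
Let $x$ be maximal, $A$ ancestral, and $\hx$ an upper completion of $x_A$. Suppose that $y_{\an(v)}\neq x_{\an(v)}$ for every $v\in S\setminus A$ with $\pa(v)\subseteq A$. Then $r(y,\hx)\leq1$. In particular, $\hx$ is maximal if $S\subseteq A$.
\end{lemma}

\begin{proof}
Let $E$ be the set of nodes $v\notin A$ with $\pa(v)\subseteq A$, and let $E_0$ contain those with $y_{\an(v)}=x_{\an(v)}$. Let $R$ consist of $E_0$ and all its descendants, and let $Z\coloneqq V\setminus(A\cup R)$.

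By assumption $E_0$ does not meet the trunk, so every node in $R\setminus E_0$ has a single parent, which lies in $R$. No node in $Z$ has a parent in $R$. The products $\prod_{v\in R}\alpha_v$ and $\prod_{v\in Z}\alpha_v$ thus share no variables outside $A$, and $\hx$ maximises each of them separately.

Every node in $Z$ belongs to, or descends from, $E\setminus E_0$. It therefore has an ancestor in $A$ at which $y$ differs from both $x$ and $\hx$. By~\ref{R3},
\begin{equation*}
\prod_{v\in Z}r_v(y,\hx)=\prod_{v\in Z}\frac{\beta_v(y)}{\alpha_v(\hx)}\leq\prod_{v\in Z}\frac{\beta_v(y)}{\alpha_v(x)}=\prod_{v\in Z}r_v(y,x).
\end{equation*}
Since $y$ agrees with $x$ on the parents of $E_0$, it follows from~\ref{R2} that
\begin{equation*}
\prod_{v\in R}r_v(y,\hx)\leq\prod_{v\in R}\frac{\alpha_v(y)}{\alpha_v(\hx)}\leq1.
\end{equation*}
For $v\in A$, we have $r_v(y,\hx)=r_v(y,x)$ by~\ref{R1}.

Now let $y'$ equal $x$ on $R$ and $y$ elsewhere. By~\ref{R1}, $r_v(y',x)$ equals $1$ for $v\in R$, and $r_v(y,x)$ for $v\notin R$. Hence $r(y,\hx)\leq r(y',x)\leq1$. If $S\subseteq A$, the assumption holds for every $y$.
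\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:epistemic}]
We may assume that $G$ is connected. The trunk is ancestral, so there is a topological order $v_1,\dots,v_n$ that lists it first. Starting from an empty list $L$, we perform every possible instance of the following two operations once.
\begin{enumerate}[label=(\alph*),leftmargin=*]
\item Choose at most $\omega$ nodes $v\in S$, and for each of them copy the states on $\an(v)\cup\{v\}$ from some member of $L$. Give arbitrary states to at most $\omega$ further nodes. If this defines a consistent assignment on a possibly empty ancestral set, compute an upper completion $\hx$. Add a best reply to $\hx$ to $L$, and add $\hx$ too if it is maximal.
\item Choose $i>\abs{S}$, copy the states of $v_1,\dots,v_{i-1}$ from a member of $L$, and give $v_i$ an arbitrary state. Compute an upper completion, and add it to $L$ if it is maximal.
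\end{enumerate}
Only maximal explanations are added. There are at most $(nN+1)^\omega(nm+1)^\omega+nmN$ operations, each taking time $\abs{I}^{O(\tau+1)}$. It remains to show that every maximal $x$ belongs to the final list.

Call $v\in S$ \emph{known} if some member of $L$ agrees with $x$ on $\an(v)\cup\{v\}$. The known nodes form an ancestral set $A_0$. Let $K$ be the set of unknown nodes in $S$ whose parents are all known, and let $A\coloneqq A_0\cup K$. Then $K$ is an antichain, and so is the set of nodes in $A_0$ without descendants in $A_0$. Hence $x_A$ was considered in an operation of type (a). This produced an upper completion $\hx$, and a best reply $y\in L$ to $\hx$.

Any $v\in S\setminus A$ with $\pa(v)\subseteq A$ has a parent in $K$, for otherwise it would belong to $K$ itself. That parent is unknown, so $y_{\an(v)}\neq x_{\an(v)}$. Lemma~\ref{lem:upper} gives $r(y,\hx)\leq1$, so $\hx$ is maximal and belongs to $L$. But $\hx$ agrees with $x$ on $A$, which would make every node in $K$ known. So $K$ is empty, $A_0=S$, and $\hx$ agrees with $x$ on $S$.

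Now suppose that $i>\abs{S}$ and that some member of $L$ agrees with $x$ on $v_1,\dots,v_{i-1}$. An operation of type (b) has then computed an upper completion of $(x_{v_1},\dots,x_{v_i})$. It is maximal by Lemma~\ref{lem:upper}, and therefore belongs to $L$. By induction, $x\in L$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:polytrees}]
If the number of sources per component is unbounded, we repeat the proof of Theorem~\ref{thm:main}\ref{main:hard}, searching $\class$ for a graph to which case (iii) of Lemma~\ref{lem:gadgets} applies. By the last statement of Lemma~\ref{lem:template}, the argument is valid under epistemic irrelevance.

Conversely, consider a connected polytree with $s$ sources. It has $n-1$ arcs, so the sum of $\abs{\pa(v)}-1$ over all non-sources is $s-1$. Hence at most $2(s-1)$ arcs enter nodes with two or more parents.

From each member of an antichain in the trunk, take a shortest directed path of positive length to such a node. The inner nodes of these paths have a single parent. If two of the paths ended in the same arc, then following them backwards would show that one starts on the other, which is impossible for an antichain. So $\omega\leq2(s-1)$. The treewidth of the moral graph of a polytree is at most its largest in-degree, and Theorem~\ref{thm:epistemic} completes the proof.
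\end{proof}

\end{document}
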